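# Beyond Cluster Centers: How Many Shared Models Does Soft-Clustered Personalization Need?

Claude

*Autonomous unpublished manuscript*

## Abstract

Soft-clustered federated learning treats each client's data as a mixture of $S$ distributions. FedSPD trains one shared model per distribution, then personalizes by averaging these models and fine-tuning locally. We ask how far this design can be improved. Let $K$ be the number of shared models whose linear combinations reduce the worst-mixture excess risk of the best global model by a factor $\varepsilon$, in the worst case over instances of any dimension. For $S\ge3$, condition number $\kappa\ge2$ and $\varepsilon$ below an absolute constant, we determine $\log K$ up to an absolute constant factor. When $S\ge(\kappa/\varepsilon)^2$, the answer is $K=S^{\Theta(\kappa/\varepsilon)}$ for smooth strongly convex risks and $K=S^{\Theta(\sqrt\kappa\log(1/\varepsilon))}$ for least squares. For the first class, the lower bound extends to any bit-limited shared state and any fine-tuning on fresh samples, up to the sample size at which local training overcomes gradient noise. For least squares, any fixed polynomial number of shared models can leave 99% of the global model's excess risk once $\kappa$ and $S$ are large.

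## 1 Introduction

Federated Learning (FL) lets clients train together while keeping their data local. When their distributions differ, one global model can serve them poorly. **Soft clustering** addresses this by viewing each client's distribution as a mixture of $S$ common clusters (Marfoq et al., 2021; Ruan and Joe-Wong, 2022).

**FedSPD** (Lin, Yağan and Joe-Wong, 2025) brings this approach to decentralized networks by separating collaboration from personalization. Clients first seek consensus on the minimizers $c_1,\dots,c_S$ of the cluster risks. A client with mixture $u$ then forms $\sum_su_sc_s$ and runs a final phase of local training. The paper's convergence analysis concerns the centers. It gives no guarantee for the models that clients finally use.

Averaging is exact for quadratic risks with a common Hessian, but convexity alone is not enough. Take the risks $\frac\kappa2x^2$ and $\frac12(x-1)^2$. The global model $x=0$ has excess risk at most $1/2$ on every mixture. The average of the centers has excess risk $(\kappa-1)^2/(16(\kappa+1))$ on the equal mixture.

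There are three natural repairs: use better coefficients, share more models, or improve the final phase. The **technical challenge** is to bound all such repairs, including shared models that minimize no cluster risk. Our **contributions** are worst-case results in unrestricted dimension. The first three assume $S\ge3$, $\kappa\ge2$ and small $\varepsilon$.

- We **determine the number of shared models** for smooth strongly convex risks, up to a constant factor in its logarithm (Theorem 5.1). Selecting a single shared model already attains this bound.
- We prove that **no final phase removes the obstruction** when it uses a limited number of fresh samples, even if the shared state is an arbitrary bit string (Theorem 5.2).
- We obtain **matching bounds for least squares** (Theorem 5.3). With many clusters, combining models is much more efficient here than selecting one.
- We construct least-squares instances, for large $\kappa$ and $S$, on which polynomially many shared models give **almost no improvement** over the best global model's worst-case excess risk (Theorem 5.4).

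Section 2 reviews related work and Section 3 formulates the problem. Section 4 gives the constructions, Section 5 states the results, and Section 6 concludes.

## 2 Related Work

**Personalization with shared models** includes hard clustering (Ghosh et al., 2020) and the soft clustering methods above. Marfoq et al. (2021) justify mixing predictors for particular losses when the clusters have the same input distribution. Guo et al. (2026) serve $N$ clients by selecting among $K$ models, with an approximation bound proportional to $(N-K)/N$. Mansour et al. (2021) train models on a cover of the mixture simplex.

**Small solution sets for many objectives** go back to Papadimitriou and Yannakakis (2000), and Giesen et al. (2012) treat one-parameter families. The closest result is due to Gupta, Moondra and Singh (2025). For nonnegative combinations of $S$ objectives whose ratios are at most $\rho$, they find $(1+\varepsilon)$-approximate sets of size $S(12\varepsilon^{-1}\log(4S\rho/\varepsilon))^{S-1}$. They also give a $2^S-1$ lower bound for selection. Our grid follows their idea of combining additive and multiplicative meshes. Curvature lets us obtain a bound polynomial in $S$ for fixed $\kappa,\varepsilon$, and our lower bounds allow linear combinations.

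**Reduced-order modeling** studies linear spaces that approximate the solutions of parametric linear equations. Bachmayr and Cohen (2017) bound their dimension using polynomial expansions. Cohen et al. (2023) handle high contrast using polynomials on geometric cells. Our least-squares upper bound adapts these methods. The new part is the lower bound, which matches it jointly in $S$, $\kappa$ and $\varepsilon$.

**Comparison with FedSPD.** Our lower bounds allow exact mixture weights, known cluster labels and perfectly trained shared models. They therefore persist under any improvement to clustering or consensus.

## 3 Problem Formulation

An instance consists of risks $F_1,\dots,F_S$ on $\mathbb R^d$. For $u$ in the probability simplex, let $F_u=\sum_su_sF_s$, with minimizer $x_u^*$. The *excess risk* is $\mathcal E_u(x)=F_u(x)-F_u(x_u^*)$. Our benchmark is the best global model:

$$H=\min_x\max_u\mathcal E_u(x)=\min_x\max_s\big(F_s(x)-\min F_s\big).$$

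The equality holds because $\min F_u\ge\sum_su_s\min F_s$.

A set of shared models is *$\varepsilon$-accurate* if its linear span $V$ satisfies

$$\min_{x\in V}\mathcal E_u(x)\le\varepsilon H\qquad\text{for every }u.$$

Both the models and the coefficients may depend on the whole instance. Under *selection*, $x$ must be one of the shared models itself.

Throughout, $\ell=\log(1/\varepsilon)$. The symbols $c,C,\lesssim,\asymp$ involve only positive absolute constants. We state bounds using

$$\Gamma(S,m)=S\log(1+m/S)+m\log(1+S/m).$$

For positive integers, $\Gamma/2\le\log\binom{S+m}{S}\le\Gamma$. Changing either argument by a constant factor changes $\Gamma$ by at most that factor.

## 4 Proposed Constructions

### 4.1 Choosing the Shared Models

Suppose the risks are $\mu$-strongly convex and $L$-smooth, with $L/\mu\le\kappa$. Normalize so that $\min F_s=0$ and the best global model is the origin.

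**Step 1: Separate a regularizer.** Set $G_s=F_s-\frac\mu4\|x\|^2+H$. For weights $w\ge0$, let $y_w$ minimize

$$\Phi_w(x)=\tfrac\mu4\|x\|^2+\sum_sw_sG_s(x).$$

**Step 2: Discretize the weights.** Put $\delta=\varepsilon/54$ and $g_j=((1+\delta)^j-1)/\kappa$ for integers $j\ge0$.

**Final step: Share and select.** Share every $y_w$ with $w_s=g_{j_s}$ and $\sum_sj_s\le324\,m_{\rm sc}$, where

$$m_{\rm sc}=\frac S\varepsilon\log\Big(1+\frac\kappa S\Big).$$

Each client selects the shared model with the smallest risk on its mixture.

### 4.2 Hard Instances

**Hidden offsets.** Start with quadratics $Q_s(x)$ and mixtures $u^1,\dots,u^M$ whose minimizers $\xi_j$ are at least $2r$ apart. Fix a smooth $\chi:\mathbb R\to[0,1]$ that equals one on $(-\infty,1/4]$ and zero on $[1,\infty)$. Define

$$F_s(x,y)=Q_s(x)+\tfrac12\|y\|^2-\sum_j\chi\Big(\frac{\|x-\xi_j\|^2+\|y\|^2}{r^2}\Big)\langle z_j,y\rangle.\tag{1}$$

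For small vectors $z_j$, the optimum of client $j$ becomes $(\xi_j,z_j)$. The offsets can be chosen independently, so the shared state must describe each one.

**Switches.** Fix positive integers $P,p,n$, and let $W=40pn^p$. There are $P$ blocks of coordinates $x_{r,b}$, with $r\in[P]$ and $b\in[n]^p$. The $2Pp+1$ risks are

$$\begin{aligned}
2Q_0&=\|x\|^2+\sum_r\Big(\sum_bx_{r,b}-1\Big)^2,\\
2Q_{r,i,+}&=\|x\|^2+P\sum_bW^{b_i}x_{r,b}^2,\\
2Q_{r,i,-}&=\|x\|^2+P\sum_bW^{n+1-b_i}x_{r,b}^2,
\end{aligned}\tag{2}$$

where $i\in[p]$. A suitable mixture makes one chosen coordinate in each block much cheaper than the rest.

**A chain of cubes.** Fix positive integers $k,n$ with $J=kn\le S$. Fix also $0<h\le\lambda$ and $W=C_2(1+\lambda)^2$, where $C_2\ge128$ is an absolute constant chosen later.

A *state* is a map $\omega:[S]\to[n]\cup\{\infty\}$ whose sorted finite values form a prefix of the word $1^k2^k\cdots n^k$. Its *level* $|\omega|$ is the number of finite values. The root $o$ has level zero.

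If $|\omega|=j-1<J$ and $\omega_s=\infty$, join $\omega$ to the state obtained by setting $\omega_s=\lceil j/k\rceil$. This edge $e$ has *color* $s$ and *phase* $b(e)=\lceil j/k\rceil$. Edges of any one color form a matching.

For a state at level $j$, put $i=j\bmod k$ and

$$\pi_j=(1+\min\{i,k-i\})^{-1/2},\qquad \nu_\omega=\pi_j\Big/\binom ki.$$

Let $\nu_e$ be the smaller value of $\nu$ at the two ends of $e$, and let $Z=\sum_{b=1}^nW^{-b}$. The model has coordinates $x(\omega)=\sqrt{\nu_\omega}f_\omega$, and

$$2F_s(x)=\|x\|^2+h(f_o-1)^2+\lambda Z\sum_{e=\omega\omega'\text{ of color }s}W^{b(e)}\nu_e(f_\omega-f_{\omega'})^2.\tag{3}$$

Each client's mixture picks out a chain resembling the worst-case quadratic of Nesterov (2004). The far halves of different clients' chains occupy mostly different coordinates.

## 5 Complexity Analysis

We give the assumptions first and then the results. The proofs are in Appendix A.

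**Assumptions.** Every $F_s$ is $\mu$-strongly convex and $L$-smooth, with $L/\mu\le\kappa$, as in the analysis of FedSPD. We do not impose its uniform gradient bound, which no strongly convex function satisfies on all of $\mathbb R^d$. In Theorems 5.1–5.3, we assume $S\ge3$, $\kappa\ge2$ and $0<\varepsilon\le\varepsilon_0$ for an absolute constant $\varepsilon_0$.

Let $K_{\rm sc}$ be the least $K$ such that every such instance, in every dimension, has an $\varepsilon$-accurate set of $K$ models. Define $K_{\rm ls}$ in the same way for quadratic risks. Up to additive constants, these are the risks of linear regression with cluster-dependent covariances.

**Results.** We begin with the general class.

**Theorem 5.1** *(Smooth strongly convex risks).* We have

$$\log K_{\rm sc}\asymp\Gamma(S,m_{\rm sc}).$$

The same estimate holds under selection, both for general risks and for quadratics.

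Thus, in the worst case, arbitrary linear combinations improve on hard assignment by at most a constant factor in the exponent. We next allow nonlinear use of the shared state, together with local training.

**Theorem 5.2** *(Arbitrary final phase).* Let $\mu,h,v>0$, and let $N\ge1$ and $T\ge0$ be integers with

$$N\le e^{c\,\Gamma(S,m_{\rm sc})},\qquad T\le\frac{c\,v^2}{\mu\varepsilon h}.$$

For every sufficiently large $d$, there are a loss on $\mathbb R^d$, $N$ client mixtures, and a random choice of cluster distributions with the following properties.

1. The risks are always $\mu$-strongly convex and $\kappa\mu$-smooth, with $H\le h$. Sample gradients are unbiased and have variance at most $v^2$.
2. Let the shared state be any string of $\lfloor cNd\rfloor$ bits computed from the cluster distributions. Let each client choose a model using this string, its mixture, and $T$ fresh samples with their cluster labels. Then the expected excess risk, averaged over clients, exceeds $\varepsilon h$.

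The shared state therefore needs $\Omega(d)$ bits *per client*, although there are only $S$ clusters. The threshold on $T$ is where the usual noise term $v^2/(\mu T)$ of purely local SGD reaches the target accuracy.

**Theorem 5.3** *(Least squares).* We have $\log K_{\rm ls}\asymp\Gamma(S,m_{\rm ls})$, where

$$m_{\rm ls}=\begin{cases}\sqrt\kappa\,\ell,&S\ge\sqrt\kappa\,\ell,\\[1mm] \dfrac{S\log\kappa}{\log(1+S/\ell)},&S<\sqrt\kappa\,\ell.\end{cases}$$

Table 1 shows the resulting bounds when clusters are numerous.

| Risks | Selection | Linear combination |
|---|---|---|
| Smooth, strongly convex | $S^{\Theta(\kappa/\varepsilon)}$ | $S^{\Theta(\kappa/\varepsilon)}$ |
| Least squares | $S^{\Theta(\kappa/\varepsilon)}$ | $S^{\Theta(\sqrt\kappa\log(1/\varepsilon))}$ |

*Table 1: Worst-case number of shared models when $S\ge(\kappa/\varepsilon)^2$.*

Finally, even a small improvement over the global model can be expensive.

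**Theorem 5.4** *(Almost no gain).* Let $0<\gamma<1$, and let $k$ be an integer with $1\le k\le\min\{S,c\gamma\sqrt\kappa\}$. There is a least-squares instance with the following property. Take one client for each uniform mixture of $k$ clusters. For every subspace $V$ with

$$\dim V\le\frac{c\gamma^2}{\sqrt k}\binom Sk,$$

the average of $\min_{x\in V}\mathcal E_u(x)$ over these clients is at least $(1-\gamma)H$.

In contrast, $\binom Sk$ models serve these clients exactly. Taking $\gamma=0.01$ and $k=p+1$ shows that $S^p$ models can leave 99% of $H$ once $\kappa$ and $S$ are large enough.

## 6 Conclusion

Learning $S$ cluster centers and personalizing to all their mixtures are problems of very different size. Under smoothness and strong convexity, no fixed polynomial number of shared models achieves every accuracy. A personalization guarantee for methods such as FedSPD therefore needs further structure, such as similar cluster Hessians, or enough local data.

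The constants in the exponents remain undetermined. Our hard instances are high-dimensional, as any lower bound on linear spans must be. Theorem 5.2 uses sample losses that need not be convex, although their risks are strongly convex. It does not cover a shared state that depends on the samples used in the final phase.

## Appendix A: Proof of the Theorems

A lower bound may use fewer than $S$ clusters, since clusters can be duplicated. We begin with two lemmas used in several proofs.

**Lemma A.1** *(Dimension bound).* Let $(y_a)$ be a finite family of nonzero vectors. Suppose each coordinate is nonzero in at most a fraction $\varphi$ of them. If $\dim V\le1/(2\varphi)$, then $\operatorname{dist}(y_a,V)\ge\|y_a\|/\sqrt2$ for some $a$.

*Proof.* For a unit vector $w$, Cauchy–Schwarz gives $\langle w,y_a\rangle^2/\|y_a\|^2\le\sum_{i\in\operatorname{supp}y_a}w_i^2$. The average over $a$ is at most $\varphi$. Sum over an orthonormal basis of $V$. ∎

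**Lemma A.2** *(Switches).* The risks (2) have Hessians between $I$ and $(1+PW^n)I$. They are nonnegative and at most $P/2$ at the origin. For any $a^1,\dots,a^P\in[n]^p$, some mixture has a nonnegative minimizer satisfying, in every block,

$$x_{r,a^r}\ge\tfrac15,\qquad\sum_{b\ne a^r}x_{r,b}\le\tfrac1{10}.$$

*Proof.* The first claims follow from (2). Give clusters $(r,i,+)$ and $(r,i,-)$ the weights $W^{-a^r_i}/(4Pp)$ and $W^{a^r_i-n-1}/(4Pp)$. The remaining weight $u_0\in[1/2,1]$ goes to $Q_0$. In block $r$, the minimizer is

$$x_{r,b}=\frac{u_0/w_b}{1+u_0\sum_{b'}1/w_{b'}},\qquad w_b=1+\frac1{4p}\sum_i\big(W^{b_i-a^r_i}+W^{a^r_i-b_i}\big).$$

Here $w_{a^r}=3/2$, and every other $w_b$ is at least $10n^p$. Both inequalities follow. ∎

### A.1 Proof of Theorem 5.1

**Upper bound.** We combine randomized rounding with a stability argument in the style of Bousquet and Elisseeff (2002) and Shalev-Shwartz and Ben-David (2014, Chapter 13).

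Each $G_s$ is convex and $L$-smooth. It is nonnegative because

$$\tfrac\mu4\|x\|^2\le\tfrac\mu2\|x-c_s\|^2+\tfrac\mu2\|c_s\|^2\le F_s(x)+H.$$

Hence $\|\nabla G_s\|^2\le2LG_s$, and $\sqrt{G_s}$ is $\sqrt{L/2}$-Lipschitz.

Suppose $w,w'$ differ only in coordinate $s$, by at most $\theta$. Since $\Phi_w$ is $\mu/2$-strongly convex, $\|y_w-y_{w'}\|\le(2\theta/\mu)\|\nabla G_s(y_{w'})\|$. Therefore

$$G_s(y_w)\le(1+2\kappa\theta)^2G_s(y_{w'}).\tag{4}$$

Round each $u_s$ independently to an adjacent grid point $w_s\in\{g_j,g_{j+1}\}$, with $\mathbb Ew_s=u_s$. The spacing is $\delta(g_j+1/\kappa)$. We claim that

$$u_s\,\mathbb EG_s(y_w)\le(1+4\delta)^2\,\mathbb E[w_sG_s(y_w)].$$

If $g_j\ge1/\kappa$, this follows from $u_s\le(1+2\delta)w_s$. Otherwise, condition on the other coordinates. By (4), the two possible values of $G_s(y_w)$ differ by a factor of at most $(1+4\delta)^2$, which again gives the claim.

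Summing over $s$ and using the optimality of $y_w$,

$$\mathbb E\Phi_u(y_w)\le(1+4\delta)^2\,\mathbb E\Phi_w(y_w)\le(1+4\delta)^2\Phi_u(x_u^*).$$

Since $\Phi_u=F_u+H$ and $\Phi_u(x_u^*)\le2H$, we get $\mathbb E\mathcal E_u(y_w)\le18\delta H=\varepsilon H/3$. By concavity, the grid indices satisfy

$$\mathbb E\sum_sj_s\le\frac{S\log(1+\kappa/S)}{\log(1+\delta)}\le108\,m_{\rm sc}.$$

Two applications of Markov's inequality give an outcome with $\mathcal E_u(y_w)\le\varepsilon H$ and $\sum_sj_s\le324\,m_{\rm sc}$. There are at most $e^{C\Gamma(S,m_{\rm sc})}$ such index vectors.

**Lower bound.** We first find many separated minimizers.

**Lemma A.3** *(Packing).* Let $0<\eta\le1/200$. There are $h>0$ and nonnegative quadratics $Q_s$, with $Q_s(0)\le h$ and Hessians between $I$ and $(1+\kappa/8)I$, having $M\ge2$ mixture minimizers at pairwise squared distance at least $\eta h$, where

$$\log M\gtrsim\Gamma\big(S,\ \eta^{-1}S\log(1+\kappa/S)\big).$$

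*Proof.* We use the Gilbert–Varshamov bound: over an alphabet of size $q\ge2$, there are at least $q^{p/10}$ words of length $p$ at pairwise Hamming distance greater than $p/4$. Indeed, a ball of radius $p/4$ has at most $2^{0.82p}(q-1)^{p/4}\le q^{0.9p}$ words.

Put $\lambda=\min\{\kappa,S\}/8$ and $h=\lambda/2$. On $\mathbb R^{S-1}$, take

$$Q_s=\tfrac12\|x\|^2+\tfrac\lambda2(x_s-1)^2\quad(s<S),\qquad Q_S=\tfrac12\|x\|^2.$$

Every $x\in[0,1/2]^{S-1}$ with $\sum_sx_s\le\lambda/2$ is a mixture minimizer: take $u_s=x_s/(\lambda(1-x_s))$ for $s<S$. Set

$$m_0=\frac\lambda{8\eta},\quad p=\min\{\lfloor m_0\rfloor,S-1\},\quad q=\Big\lfloor\frac{S-1}p\Big\rfloor,\quad n=\big\lfloor\sqrt{m_0/p}\big\rfloor.$$

Then $p\ge\lambda$. Form $p$ blocks of $q$ coordinates. Let each block be zero or have a single nonzero entry in $\frac\lambda{2pn}\{1,\dots,n\}$. This gives an alphabet of size $1+qn$. Distinct codewords have squared distance at least $\lambda^2/(16pn^2)\ge\eta h$, and

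$$\log M\ge\tfrac p{10}\log(1+qn)\gtrsim\Gamma(S,m_0).$$

This proves the lemma when $\kappa/S$ is at most a constant. For larger $\kappa/S$, it gives $\log M\gtrsim S\log(1/\eta)$, while the target is of order $S\log(1/\eta)+S\log\log(\kappa/S)$.

For the second term, use Lemma A.2 with $p=1$, $P=\lfloor(S-1)/2\rfloor$, $n=\lfloor\sqrt{\log(\kappa/S)}\rfloor$ and $h=P/2$. Then $PW^n\le\kappa/8$. Blocks with different letters are at least $1/10$ apart. A code therefore gives $n^{P/10}$ minimizers at squared distance at least $h/200$. Take the larger of the two packings. ∎

With $\eta=9\varepsilon$, no single model has excess risk at most $\varepsilon h$ for two of these mixtures. Since $H\le h$, this proves the lower bound for selection, already for quadratics.

For linear combinations, apply (1) with $r=\sqrt{\eta h}/2$ and $\|z_j\|=\rho=c_0r$. The perturbations live on disjoint open balls, and their Hessians have norm at most $Cc_0$. Choose $c_0\le1/4$ so that this is at most $1/4$.

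The risks are then $3/4$-strongly convex and $(5/4+\kappa/8)$-smooth. The ratio is at most $\kappa$. Also $F_s(0,0)\le h$ and $F_s\ge-\rho r$, so $H\le2h$.

The $j$th cutoff equals one near $(\xi_j,z_j)$. This point is therefore stationary for $F_{u^j}$, and

$$\mathcal E_{u^j}(x,y)\ge\tfrac38\|y-z_j\|^2.\tag{5}$$

Choose $\eta=C\varepsilon$ so that $3\rho^2/16>2\varepsilon h$, and take $z_j=\rho e_j\in\mathbb R^M$. If $\dim V\le M/2$, apply Lemma A.1 to the projection of $V$ onto the $y$ coordinates. Some client has excess risk at least $3\rho^2/16>\varepsilon H$.

Thus $K_{\rm sc}>M/2\ge1$. As $K_{\rm sc}$ is an integer, it is at least $\sqrt M$. ∎

### A.2 Proof of Theorem 5.2

We use a standard Assouad-type information bound. Keep $N$ of the mixtures in the preceding construction. Give $y$ the remaining $d'$ coordinates, where $d'\ge d/2$ for large $d$. Let $z_j=\rho\sigma_j/\sqrt{d'}$, with independent uniform signs $\sigma_{j,i}$.

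A sample from cluster $s$ is $(s,\zeta_1,\dots,\zeta_N)$, with independent $\zeta_j\sim\mathcal N(z_j,\tau^2I)$. Its loss is (1) with $\zeta_j$ in place of $z_j$, so its risk is exactly (1).

At any point, at most one cutoff is active. There, $\|y\|\le r$ and the cutoff has gradient norm at most $C/r$. The gradient variance is thus at most $C\tau^2d'$. Choose $\tau$ to make this bound equal to $v^2$.

Let $B$ be the shared string, and let $Y$ collect the $\zeta$ parts of a client's $T$ samples. Cluster labels are independent of $(\sigma,B,Y)$, and this triple has the same law for every client. Independence of the signs and comparison with centered Gaussians give

$$\sum_{j,i}I(\sigma_{j,i};B,Y)\le I(\sigma;B,Y)\le cNd\log2+\frac{TN\rho^2}{2\tau^2}\le\frac{Nd'}4.$$

The last step uses $\rho^2\asymp\varepsilon h$ and the bound on $T$, with $c$ small enough.

By Pinsker's inequality, $\mathbb E\big(\mathbb E[\sigma_{j,i}\mid B,Y]\big)^2\le2I(\sigma_{j,i};B,Y)$. The mean squared error per sign is therefore at least $1/2$ on average. By (5), the average excess risk is at least $3\rho^2/16>2\varepsilon h$.

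This proves the theorem with strong convexity $3/4$ and benchmark bound $2h$. Rescaling the loss and its argument gives any prescribed values of these two quantities. It preserves $\kappa$ and $v^2/(\mu h)$. ∎

### A.3 Proof of Theorem 5.3

**Upper bound.** Move the best global model to the origin, at the cost of one shared model. Write $\nabla F_u=A_ux-b_u$, where $A_u$ and $b_u$ are linear in $u$.

We use the conjugate gradient bound (Saad, 2003). If $A_0\succ0$ and $A_0^{-1/2}A_uA_0^{-1/2}$ has condition number at most $\kappa'$, then

$$\operatorname{span}\{(A_0^{-1}A_u)^jA_0^{-1}b_u:0\le j<m\}$$

contains a point of excess risk at most $4e^{-4m/\sqrt{\kappa'}}\mathcal E_u(0)$. So $m=\lceil\sqrt{\kappa'}\,\ell\rceil$ suffices.

For fixed $A_0$, the displayed vectors are homogeneous polynomials in $u$ of degrees $1,\dots,m$. Their coefficients span a space of dimension at most $\binom{S+m}S$. Taking $A_0=I$ settles the case $S\ge\sqrt\kappa\,\ell$.

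Otherwise $m_{\rm ls}\ge\max\{S,\ell\}/2$. Put

$$\theta=1+S/\ell,\qquad j_s=\lfloor\log_\theta(1+\kappa Su_s)\rfloor,\qquad A_0=\frac1{\kappa S}\sum_s\theta^{j_s}A_s.$$

Then $A_u/\theta\preceq A_0\preceq2A_u$, so degree $m\lesssim S+\ell\lesssim m_{\rm ls}$ suffices. Concavity gives $\sum_sj_s\le S\log_\theta(1+\kappa)\le2m_{\rm ls}$. Both the number of choices of $A_0$ and the dimension for each choice are at most $e^{C\Gamma(S,m_{\rm ls})}$.

The **lower bound** has five steps.

**Step 1: High accuracy.** Index coordinates by $\alpha\in\{0,\dots,m\}^{S-1}$. For $s<S$, let $B_s$ be the adjacency matrix joining indices that differ by one in coordinate $s$ only. Let $B_S=0$. These matrices commute and have norm at most 2. For $\beta\le1/6$, the risks

$$F_s=\tfrac12x^\top(I-\beta B_s)x-\langle e_0,x\rangle$$

have Hessians between $\frac23I$ and $\frac43I$, and $H\le1$.

Let $V$ be $\varepsilon$-accurate. Let $\Pi$ restrict a vector to the coordinates with $\sum_s\alpha_s=m$, then project onto the orthogonal complement of the restriction of $V$. Then $\|\Pi x_u^*\|\le\sqrt{3\varepsilon}$ for every $u$.

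The mixture $tu+(1-t)e_S$ has minimizer $\sum_j(t\beta B_u)^je_0$, where $B_u=\sum_su_sB_s$. Hence

$$\sup_{0\le t\le1}\Big\|\sum_{j<2m}t^j\beta^j\Pi B_u^je_0\Big\|\le\sqrt{3\varepsilon}+2(2\beta)^{2m}.$$

Expanding in shifted Chebyshev polynomials shows that each coefficient is at most $C^m$ times this bound. Apply this to the coefficient of $t^m$, and use the polarization identity

$$m!\,B_{s_1}\cdots B_{s_m}=\sum_{I\subseteq[m]}(-1)^{m-|I|}\Big(\sum_{i\in I}B_{s_i}\Big)^m.$$

When $\sum_s\alpha_s=m$, the restriction of $\prod_sB_s^{\alpha_s}e_0$ is $e_\alpha$. Thus

$$\|\Pi e_\alpha\|\le(2eC/\beta)^m\big(\sqrt{3\varepsilon}+2(2\beta)^{2m}\big).$$

Choose $\beta$ to be a small absolute constant, then $m=\lfloor c\ell\rfloor\ge1$, so that this is at most $1/2$. Lemma A.1 gives $K_{\rm ls}>\frac12\binom{m+S-2}m$. Consequently,

$$K_{\rm ls}\ge2,\qquad\log K_{\rm ls}\gtrsim S\log(1+\ell/S).\tag{6}$$

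From now on, any bound $K_{\rm ls}>1/(2\varphi)$ implies $\log K_{\rm ls}\ge\frac12\log(1/\varphi)$.

**Step 2: Minimizers on the chain of cubes.** Since each color is a matching, the Hessians in (3) lie between $I$ and $(1+5\lambda W^{n-1})I$. Also $H\le h/2$.

For each state $a$ of level $J$, define a client by $u_s=W^{-a_s}/(kZ)$, with $W^{-\infty}=0$. An edge of color $s$ receives weight $\lambda_e=(\lambda/k)W^{b(e)-a_s}\nu_e$. The client's minimizer satisfies

$$\nu_\omega f_\omega+\sum_{e=\omega\omega'}\lambda_e(f_\omega-f_{\omega'})=h(1-f_o)\mathbf 1_{\omega=o}.\tag{7}$$

Call $\omega$ *consistent* if its finite values agree with $a$. The consistent states at level $j$ have total mass $\sum\nu_\omega=\pi_j$.

Let $\Lambda_j$ be the total edge weight between consistent states at levels $j-1$ and $j$. Write $j=(b-1)k+i$ with $1\le i\le k$. There are $i\binom ki=(k-i+1)\binom k{i-1}$ such edges, so

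$$\Lambda_j=\frac\lambda k\min\{i\pi_j,(k-i+1)\pi_{j-1}\}\ge\frac\lambda k\sqrt{\frac{\min\{i,k-i+1\}}2}.$$

For an absolute constant $C_0\ge1$, it follows that

$$\sum_{j=0}^J\pi_j\le C_0n\sqrt k,\qquad\sum_{j=1}^J\frac1{\Lambda_j}\le\frac{C_0nk^{3/2}}\lambda.\tag{8}$$

Call states of level at least $J/2$ *far*. Define $D_a(\omega)=\sum_{s:\omega_s<\infty}(a_s-\omega_s)_+$, which vanishes on consistent states.

**Lemma A.4** *(Localization and reach).* We have $0\le f_\omega\le W^{-D_a(\omega)/2}$. If $h=\lambda/(nk^{3/2})$ and $t=J/\sqrt\lambda\ge1$, then

$$\sum_{\omega\text{ far and consistent}}x_u^*(\omega)^2\ge\tfrac12\max\{1,h\}\,e^{-C_1t},$$

where $C_1$ is absolute and does not depend on $C_2$.

*Proof.* The matrix of (7) is strictly diagonally dominant with nonpositive off-diagonal entries. Its inverse is nonnegative, and $f>0$ on consistent states because they are connected to the root.

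Put $g=W^{-D_a/2}$. At a state with $D_a<\infty$, moving up a level cannot increase $g$. There are at most $k$ downward edges. If one decreases $D_a$ by $r\ge1$, then

$$\lambda_eg_{\omega'}\le(\lambda/k)W^{-r/2}\nu_\omega g_\omega\le\nu_\omega g_\omega/k.$$

States with $D_a=\infty$ have no positive-weight edges to states with $D_a<\infty$. Since $g_o=1$, the function $g$ is a supersolution of (7). Hence $f\le g$.

By symmetry, $f$ has a common value $f_j$ on the consistent states of level $j$. Any positive-weight edge from a consistent state $\omega$ to an inconsistent one goes upward and has $a_s>b(e)$. These edges have total weight at most $\lambda\nu_\omega\sum_{r\ge1}W^{-r}\le\nu_\omega$.

Now divide (7) by $f_\omega$ and sum over consistent states, as in Moser's logarithmic estimate for elliptic equations:

$$h\frac{1-f_0}{f_0}+\sum_{j=1}^J\Lambda_j\frac{(f_{j-1}-f_j)^2}{f_{j-1}f_j}\le2\sum_{j=0}^J\pi_j.$$

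Use $f_0\le1$ and $\log^2(x/y)\le(x-y)^2/(xy)$. Cauchy–Schwarz and (8) give, for every $j$,

$$\log^2f_j\le2\Big(\sum_i\pi_i\Big)\Big(\frac1h+\sum_i\frac1{\Lambda_i}\Big)\le Ct^2.$$

There are at least $J/2$ far levels, each with $\pi_j\ge k^{-1/2}$. Finally, $n\sqrt k=t^2h\ge\max\{1,h\}$. ∎

In the next two steps, we use this value of $h$ and take $1\le t\le t_0:=\ell/(2C_1)$. Let $y_a$ be the restriction of $x_u^*$ to far states with $D_a\le S$. Then $\|y_a\|^2\ge h\sqrt\varepsilon/2$. Thus, for small $\varepsilon_0$,

$$\operatorname{dist}(x_u^*,V)\ge0.4\|y_a\|\quad\Longrightarrow\quad\min_{x\in V}\mathcal E_u(x)>\varepsilon H.\tag{9}$$

We will apply Lemma A.1 to the vectors $y_a$ and the restriction of $V$ to far states.

**Step 3: Many clusters.** Take

$$n=1,\qquad k=\big\lfloor\min\{S/2,\ t_0\sqrt{\kappa/10}\}\big\rfloor,\qquad\lambda=(k/t_0)^2.$$

Then $t=t_0$ and $1+5\lambda\le\kappa$. Clients correspond to $k$-subsets of $[S]$, and each minimizer is supported on subsets of its client's set. A far state is contained in at most a fraction $(k/S)^{k/2}$ of these sets. Lemma A.1 and (9) give

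$$\log K_{\rm ls}\gtrsim k\log(S/k)\asymp\Gamma\big(S,\min\{S,\sqrt\kappa\,\ell\}\big).\tag{10}$$

This settles the case $S\ge\sqrt\kappa\,\ell$.

**Step 4: Many weight scales.** Suppose $S=kn$, with $n$ larger than an absolute constant. Take $t=\min\{t_0,S\}$ and $\lambda=(S/t)^2$. The condition number is at most $W^n$, and $\log W\lesssim\log(2+S/\ell)$.

For a far state $\omega$, put $b=\lceil|\omega|/k\rceil$. The entrywise truncations $\omega\wedge b$ and $a\wedge b$ are rearrangements of each other. Therefore

$$\|\omega\wedge b-a\wedge b\|_1=2\sum_s(a_s\wedge b-\omega_s\wedge b)_+\le2D_a(\omega).\tag{11}$$

At most $4^{S+D}$ vectors in $\mathbb Z^S$ have $\ell_1$-norm at most $2D$. A state is determined by $b$, its truncation, and its set of infinite entries. So for $D>S$, at most $n2^S4^{S+D}\le64^D$ far states have $D_a=D$.

By Lemma A.4, the far coordinates omitted from $y_a$ have squared norm at most

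$$\sum_{D>S}(64/W)^D\le(64/W)^S\le\tfrac1{16}\|y_a\|^2.$$

The last inequality holds on choosing $C_2=2048e^{C_1}$, because $\|y_a\|^2\ge\frac12e^{-C_1S}$.

Now fix a far state $\omega$, so that $b\ge n/2$. For a uniformly random client, $a\wedge b$ is uniform on

$$\prod_{r=0}^{b-2}\binom{(n-r)k}k\ge(b!)^k$$

patterns. By (11), at most $16^S$ patterns allow $D_a(\omega)\le S$. Thus $\omega$ lies in the support of at most a fraction $16^S(2e/n)^{S/2}\le n^{-S/4}$ of the $y_a$.

Since $1/\sqrt2-1/4>0.4$, Lemma A.1 and (9) show that

$$\log\kappa\ge Cn\log(2+S/\ell)\quad\Longrightarrow\quad\log K_{\rm ls}\gtrsim S\log n.\tag{12}$$

This extends to every sufficiently large $n\le S$ by using $n\lfloor S/n\rfloor\ge S/2$ clusters.

**Step 5: Combining the bounds.** Suppose $S<\sqrt\kappa\,\ell$, and put $q=\log\kappa/\log(2+S/\ell)$. The inequality $\log(2+x)\le2(1+1/x)\log(1+x)$ gives

$$\Gamma(S,m_{\rm ls})\lesssim S+S\log(1+\ell/S)+S\log(1+q).$$

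Bounds (10) and (6) cover the first two terms. They also cover the third if $q$ is at most a constant. Assume that $q$ is large.

If $\log\kappa<S^2$, apply (12) with $n=\lfloor q^{1/3}\rfloor\le S$.

Otherwise use Lemma A.2 with $P=1$, $p=\lfloor(S-1)/2\rfloor$ and $n=\lfloor(\log\kappa)^{1/4}/2\rfloor$. Here $n\log W\le5pn^2\le\frac58\log\kappa$, so the condition number is at most $\kappa$. If $\dim V\le n^p/2$, some coordinate vector is at distance at least $1/\sqrt2$ from $V$. The corresponding minimizer is at distance at least $\frac1{5\sqrt2}-\frac1{10}>0.04$. Since $H\le1/2$, the space $V$ is not $\varepsilon$-accurate.

In both cases $\log K_{\rm ls}\gtrsim S\log(1+q)$. The largest of the three bounds proves the theorem. ∎

### A.4 Proof of Theorem 5.4

Use (3) with $n=1$, $\lambda=\kappa/10$ and $h=3C_0\sqrt k/\gamma$. For small $c$, the hypothesis on $k$ and (8) give

$$h\le\lambda,\qquad\sum_j\pi_j\le\frac{\gamma h}3,\qquad h\sum_j\frac1{\Lambda_j}\le\frac\gamma3.$$

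The condition number is at most $1+5\lambda\le\kappa$.

Fix a client $a$. Setting $f=1$ on its consistent states and zero elsewhere shows that $2\min F_u\le\gamma h/3$.

Let $\varphi_a$ be the squared norm of the projection of $e_a$ onto $V$. Then $\sum_a\varphi_a\le\dim V$. For $x\in V$, let $\bar f_j$ be the mean of $f$ over consistent states at level $j$. Since $\nu_a=1$, we have $|\bar f_k|=|x(a)|\le\sqrt{\varphi_a}\,\|x\|$.

The edges between two consecutive consistent levels form a biregular graph and have equal weights. Jensen's inequality gives

$$2F_u(x)\ge h(1-\bar f_0)^2+\sum_j\Lambda_j(\bar f_{j-1}-\bar f_j)^2+\|x\|^2.$$

Apply Cauchy–Schwarz to $1=(1-\bar f_0)+\sum_j(\bar f_{j-1}-\bar f_j)+\bar f_k$. This yields

$$2F_u(x)\ge\Big(\frac1h+\sum_j\frac1{\Lambda_j}+\varphi_a\Big)^{-1}\ge h\Big(1-\frac\gamma3-h\varphi_a\Big).$$

Hence $\mathcal E_u(x)\ge\frac h2(1-\frac{2\gamma}3-h\varphi_a)$ for every $x\in V$. The assumed bound on $\dim V$ makes the average of $h\varphi_a$ at most $\gamma/3$. Since $H\le h/2$, the theorem follows. ∎
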